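# The Sharp Stability of the Diffusion Score under Perturbations of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score decompositions are proved for data on a manifold and applied to data that only lie near one. This raises a stability question: how far can the score move when the data move by $\epsilon$ in Wasserstein distance? We answer it up to universal constants, for arbitrary distributions, in every dimension $D$, at every noise level $s$ and for every distance $W_r$. For $W_\infty$ and $\epsilon\le s$, the largest possible $L^2$ change of the score has order $D^{1/4}\epsilon/s^2$. For $W_2$, a logarithmic factor appears and passes through three regimes, the last of which reflects the maximal Gaussian perimeter of convex sets. In the $W_\infty$ bound, $D$ can be replaced by the optimal denoising loss of either distribution. As consequences, we determine the minimax cost of estimating a score from corrupted data and extend the singular/non-singular decomposition to every distribution near a manifold.

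**Keywords:** diffusion model, score decomposition, Wasserstein stability, relative Fisher information, empirical Bayes

## 1 Introduction

A diffusion model (Song et al. (2021)) learns the score of the data distribution after Gaussian noise of size $s$ has been added. For data on a smooth manifold with nearest-point projection $\Pi$, this score is the singular field $(\Pi(y)-y)/s^2$ plus a bounded remainder (Chen et al. (2023); Lu et al. (2023)). Wang (2025) studies the remainder and proposes learning the two parts with separate networks.

Real data do not lie on a manifold. Wang therefore also considers distributions that are $W_\infty$-close to one that does, and seeks an error bound governed by the intrinsic dimension. The perturbed distribution may be discrete, rough or full-dimensional, so the Laplace expansions behind the decomposition do not apply to it. One needs an inequality between the scores of two arbitrary nearby distributions. The same inequality describes the effect of quantized, corrupted or synthetic training data, and the regret of a Bayes denoiser built from a slightly wrong prior.

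**Main contributions.**

1. We determine the modulus of continuity of the map from data to score, up to universal constants and with no assumption on either distribution (Theorem 3.1). The map is Lipschitz in $W_r$ exactly when $r>2$. For each such $r$, the best constant has order $D^{1/4}/s^2$.

2. For $W_\infty$ perturbations below the noise level, we replace $D$ by an intrinsic dimension of just one of the two distributions (Theorem 3.2).

3. We show that no estimator avoids the loss in Theorem 3.1 when $\epsilon\le s$ (Corollary 3.1). We also show that the non-singular term of data $\epsilon$-close to a manifold in $W_\infty$ stays bounded for $s\gtrsim\sqrt\epsilon$, and in general no further (Corollary 4.1).

**Related works.** Refined expansions for data exactly on a manifold are given by Zhang et al. (2026), Li and Yao (2026), and Brosse and Dalalyan (2026). Our question comes from Corollary 3.2 and Lemma A.4 of Wang (2025). The proof of that lemma treats $W_\infty$ as a uniform distance between densities, and Section 4 gives a counterexample to the stated bound. We use no result from that paper.

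Stability on average over noise levels is known, through the identity of Verdú (2010) recalled in (2.2). Wasserstein continuity of the entropy of smoothed distributions was studied by Polyanskiy and Wu (2016). Neither result controls the score at a prescribed noise level.

At a prescribed level, the standard tool is the inequality of Jiang and Zhang (2009), extended to several dimensions by Saha and Guntuboyina (2020). It bounds the difference of regularized scores by the Hellinger distance, with logarithmic and dimension-dependent losses. Closest to our question, Luo et al. (2026) show that a distribution shift contributes a quadratic term to the minimax score risk, with constants that depend on the model class. We remove all assumptions on the distributions and find the exact joint dependence on $\epsilon$, $s$, $D$ and $r$.

Our lower bounds adapt two classical objects. One is the random codebook near capacity (Poltyrev (1994); Ingber et al. (2013)). The other is the random polytope with which Nazarov (2003) showed that Ball's (1993) bound $O(D^{1/4})$ on the Gaussian perimeter of convex sets is sharp. Lemma B.2 is an analogue of Ball's bound for Gaussian mixtures.

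**Outline.** Section 2 fixes the setting. Section 3 states the stability theorems, and Section 4 applies them to the score decomposition. Section 5 discusses what remains open. Proofs are in Appendices A and B.

**Notations.** The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm and for the total mass of a measure. The standard Gaussian density is $\phi$, and $\phi_x=\phi(\cdot-x)$. A *mixture of mass* $a$ is a function $\alpha*\phi$, where $\alpha$ is a nonnegative measure with $|\alpha|=a$. Integrals are against Lebesgue measure unless stated otherwise.

## 2 Set-up and assumptions

### 2.1 Forward process and score error

Consider $dX_t=\sigma(t)\,dW_t$ in $\mathbb R^D$, indexed by its noise level $s=(\int_0^t\sigma^2)^{1/2}$. For data distributions $\mu$ and $\nu$, let $p_s$ and $q_s$ be the densities of $\mu*\mathcal N(0,s^2I)$ and $\nu*\mathcal N(0,s^2I)$. By Tweedie's formula, the Bayes denoiser of $X\sim\mu$ is
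$$m^\mu_s(y)=\mathbb E[X\mid X+sZ=y]=y+s^2\nabla\log p_s(y).$$
We study
$$\mathcal R_s(\mu,\nu)=\int|m_s^\mu-m_s^\nu|^2p_s=s^4\int|\nabla\log p_s-\nabla\log q_s|^2p_s. \tag{2.1}$$
This is the excess risk of denoising $\mu$ with the denoiser of $\nu$. It is also $s^4$ times the relative Fisher information.

The identity of Verdú (2010) and convexity of relative entropy give
$$\int_s^\infty\mathcal R_u(\mu,\nu)\,\frac{du}{u^3}=\mathrm{KL}(p_s\|q_s)\le\frac{W_2^2(\mu,\nu)}{2s^2}. \tag{2.2}$$
Thus $\mathcal R_u$ is at most of order $W_2^2$ on average. We determine how large it can be at a given level.

### 2.2 Data distribution and intrinsic dimension

For $1\le r\le\infty$, $W_r(\mu,\nu)$ is the minimum of $\|X-X'\|_{L^r}$ over couplings of $\mu$ and $\nu$. Throughout Section 3, $\mu$ and $\nu$ are arbitrary probability measures, and no moments are required.

We measure intrinsic dimension by
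$$d_s(\mu)=\frac1{2s^2}\,\mathbb E\big|X-m^\mu_{\sqrt2s}(X+\sqrt2sZ)\big|^2,$$
a finite-noise form of the MMSE dimension of Wu and Verdú (2011). It is the smallest achievable noise-prediction loss at level $\sqrt2s$, so the population loss of any network bounds it from above. In particular $d_s\le D$, and $d_s\le d$ for data in a $d$-dimensional affine subspace.

The following assumption is used only in Section 4.

**Assumption 2.1.** *The distribution $\bar\mu$ has a positive $C^1$ density with respect to the volume measure of a compact $C^2$ submanifold $\mathcal M\subset\mathbb R^D$ without boundary, of dimension $d\ge1$.*

## 3 Score stability

For $2\le r\le\infty$ and $\epsilon,s>0$, define
$$\kappa=\min\Big\{\frac r{r-2},\ \log\Big(e+\frac s\epsilon\Big)\Big\},\qquad G(D,\kappa)=\sqrt{D\min\{\kappa,D\}}+D^{1/4}\sqrt\kappa .$$
Here $r/(r-2)$ equals $\infty$ at $r=2$ and $1$ at $r=\infty$. Note that $\kappa\ge1$.

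**Theorem 3.1** (Sharp score stability). *For all $D\ge1$, $2\le r\le\infty$ and $\epsilon,s>0$,*
$$\sup_{W_r(\mu,\nu)\le\epsilon}\mathcal R_s(\mu,\nu)\ \asymp\ \min\big\{G(D,\kappa)\,\epsilon^2,\ \ \epsilon^2+Ds^2\big\}, \tag{3.1}$$
*where the supremum is over all pairs of probability measures on $\mathbb R^D$.*

In particular,
$$\|\nabla\log p_s-\nabla\log q_s\|_{L^2(p_s)}\le C\,D^{1/4}\,\frac{W_\infty(\mu,\nu)}{s^2},$$
and the exponent $1/4$ cannot be lowered. For $W_2$ we have $\kappa=\log(e+s/\epsilon)$, and there are three regimes.

| Range of $\kappa$ | Order of $G(D,\kappa)$ |
|---|---|
| $1\le\kappa\le D$ | $\sqrt{D\kappa}$ |
| $D\le\kappa\le D^{3/2}$ | $D$ |
| $\kappa\ge D^{3/2}$ | $D^{1/4}\sqrt\kappa$ |

For $r<2$ the supremum is infinite. To see this, take $\nu=\delta_0$ and $\mu=(1-\eta)\delta_0+\eta\delta_x$ with $\eta=(\epsilon/|x|)^r$. As $|x|\to\infty$, the posterior identifies the distant atom, so $\mathcal R_s\ge c\eta|x|^2\to\infty$.

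Theorem 3.1 rests on two upper bounds and one lower bound.

**Lemma 3.1.** *If $W_r(\mu,\nu)\le\epsilon$, then $\mathcal R_s(\mu,\nu)\le C(\sqrt{D\kappa}+\kappa)\epsilon^2$.*

A direct estimate of the score involves $|Z|^2$, which has size $D$. The proof integrates by parts so that only $|Z|^2-D$ appears, and this has size $\sqrt D$.

**Lemma 3.2.** *If $W_r(\mu,\nu)\le\epsilon$, then $\mathcal R_s(\mu,\nu)\le C(D+D^{1/4}\sqrt\kappa)\epsilon^2$ and $\mathcal R_s(\mu,\nu)\le4\epsilon^2+6Ds^2$.*

For large $\kappa$, the main error arises where a rare, nearby part of the data competes in the posterior with a common, distant part. The competition is confined to a thin layer, whose contribution we control by a perimeter estimate.

**Lemma 3.3.** *There are $\mu,\nu$ with $W_r(\mu,\nu)\le\epsilon$ such that:*

*(i) if $\epsilon\le s$, then $\int|m_s^\mu-m_s^\nu|^2\min\{p_s,q_s\}\ge c\,G(D,\kappa)\epsilon^2$;*

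*(ii) if $\epsilon>s$, then $\mathcal R_s(\mu,\nu)\ge c\min\{\sqrt D\epsilon^2,\ \epsilon^2+Ds^2\}$.*

The basic example mixes a diffuse distribution with a codebook that is just decodable at level $s$. Informally, with probability about $D^{-1/2}$ the posterior is split between the two, and their posterior means are $s\sqrt D$ apart. Moving one component by $\epsilon$ changes the posterior weights by about $\epsilon/s$. The mean squared change is therefore about $D^{-1/2}\cdot D\epsilon^2$.

The upper bound in (3.1) follows from Lemma 3.1 when $\kappa\le D$, together with the two bounds of Lemma 3.2. The lower bound is Lemma 3.3, since $G\asymp\sqrt D$ when $\epsilon>s$.

The next theorem removes the ambient dimension. It asks only that $\mu$ be low-dimensional, while the perturbation may point in any direction.

**Theorem 3.2** (Intrinsic stability). *If $W_\infty(\mu,\nu)\le\epsilon\le s$, then*
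$$\mathcal R_s(\mu,\nu)+\mathcal R_s(\nu,\mu)\le C\big(1+\sqrt{d_s(\mu)}\big)\epsilon^2 .$$

The square root is optimal, as one sees by placing the example of Lemma 3.3 in a $d$-dimensional subspace of $\mathbb R^D$.

One might hope that a procedure designed for robustness could do better than the exact score of the corrupted data. It cannot, even with unlimited samples.

**Corollary 3.1** (Minimax cost of corruption). *For $\epsilon\le s$,*
$$\inf_{\hat S}\ \sup_{W_r(\mu,\nu)\le\epsilon}\int\big|\hat S[\nu]-\nabla\log p_s\big|^2p_s\ \asymp\ G(D,\kappa)\frac{\epsilon^2}{s^4},$$
*where $\hat S$ ranges over all maps from distributions to vector fields.*

*Proof.* For the upper bound, take $\hat S[\nu]=\nabla\log q_s$. For the lower bound, use the pair in Lemma 3.3(i). The input $\nu$ is compatible with both truths $\mu$ and $\nu$. The two risks add up to at least $\frac12\int|\nabla\log p_s-\nabla\log q_s|^2\min\{p_s,q_s\}$. ∎

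## 4 Small-time decomposition near a manifold

Let $\Pi$ be any measurable nearest-point map onto $\mathcal M$.

**Corollary 4.1.** *Let $\bar\mu$ satisfy Assumption 2.1. There are $K,s_0>0$, depending only on $\bar\mu$, with the following property. For every $2\le r\le\infty$, every $\mu$ with $W_r(\mu,\bar\mu)\le\epsilon$ and every $s>0$,*
$$\Big\|\nabla\log p_s(y)-\frac{\Pi(y)-y}{s^2}\Big\|_{L^2(p_s)}\le K+C\sqrt{G(D,\kappa)}\,\frac\epsilon{s^2}. \tag{4.1}$$
*If $r=\infty$ and $\epsilon\le s\le s_0$, then $\sqrt{G(D,\kappa)}$ may be replaced by $d^{1/4}$.*

*If $\bar\mu$ and $\mu$ are uniform on concentric spheres of radii $1$ and $1+\epsilon\le2$, then the left side is at least $\epsilon/s^2-K$.*

The left side of (4.1) is the size of the function that the parallel network of Wang (2025) must learn when the projection is known. Under a $W_\infty$ perturbation it stays bounded for $s^2\gtrsim d^{1/4}\epsilon$, and it can diverge when $s^2\ll\epsilon$. So the decomposition can already fail at noise of order $\sqrt\epsilon$, long before the noise is small enough to resolve the perturbation. The case $r=2$ also covers unbounded measurement noise and outliers.

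The two spheres also contradict the pointwise bound in Lemma A.4 of Wang (2025). Take $\epsilon=s\to0$. At a point of the unit sphere the two scores differ by $1/s+O(1)$, by (A.10) below. The bound stated there tends to zero, because the smoothed density at that point diverges.

## 5 Discussion

Theorem 3.1 settles the worst-case mean-square stability of the score. By (2.2), the factor $G$ can be attained only on a fraction $O(1/G)$ of the noise levels in $[s,2s]$. A loss averaged over noise levels can therefore hide an error that is larger by a factor $\sqrt D$ at one level. This matters for methods that use a denoiser at a fixed level. The results transfer to the Ornstein–Uhlenbeck process by rescaling.

Three questions remain. First, our basic extremal example places its error on a rare event, and we do not determine the worst possible median error. Second, Theorem 3.2 covers only $W_\infty$ perturbations below the noise level. Third, the factor $d^{1/4}$ is optimal over distributions with $d_s\le d$, but we do not claim it is optimal for a fixed smooth manifold as $s\to0$.

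## A Proofs in Sections 3 and 4

By scaling, we take $s=1$ in A.1–A.3 and drop it from the notation. Put $h=\log(p/q)$, so that $\mathcal R=\int p|\nabla h|^2$. Let $h_J$ be $h$ clipped to $[-J,J]$. The function $M_f$ is defined in Lemma B.1.

### A.1 Proofs of the upper bounds

Assume $\mu\ne\nu$, and let $(X,X')$ be an optimal coupling for $W_r$. Set
$$\xi=X'-X,\qquad\delta=\min\{|\xi|,1\},\qquad k=2+1/\kappa,\qquad j=2\kappa+1.$$
Then $2<k\le3$ and $2/k+1/j=1$. We use the coupling only through
$$\mathbb E|\xi|^2\le\epsilon^2,\qquad\mathbb E\big[|\xi|^2\delta^{1/\kappa}\big]\le e\,\epsilon^k. \tag{A.1}$$
If $\kappa=r/(r-2)$, the second bound holds because $k\le r$. Otherwise it holds because $\epsilon^{-1/\kappa}\le e$.

Define two laws $P,Q$ of $(X,X',Y)$. Under both, $(X,X')$ has the chosen coupling. Under $P$, the vector $Z=Y-X$ is an independent standard Gaussian. Under $Q$, the vector $Y-X'$ is. Then
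$$\Lambda:=\frac{dQ}{dP}=e^{\xi\cdot Z-|\xi|^2/2},\qquad\mathbb E_P[\Lambda\mid Y]=e^{-h(Y)}.$$
Finally, let $U=|p-q|/(p+q)=|\tanh(h/2)|$, so that $U\asymp\min\{|h|,1\}$.

**Lemma A.1.** *Under (A.1):*

*(a) $\int U^2(p+q)\le C\epsilon^2$ and $\int U^k(p+q)\le C\epsilon^k$.*

*(b) $\displaystyle\int\frac{|\nabla(p-q)|^2+|\Delta(p-q)|^2}{p+q}\le CD\epsilon^2$.*

*(c) $\int ph\le\epsilon^2/2$ and $\int_{h>1}ph\le C\epsilon^2$.*

*(d) For $0<\tau<1$, some mixture of mass $a(\tau)=C\,\mathbb E\min\{\delta/\tau,(\delta/\tau)^4\}$ dominates $p+q$ on $\{U>\tau\}$.*

*(e) For each integer $i\ge1$, some mixture of mass $b_i=C\,\mathbb E\min\{1,|\xi|^4/i^2\}$ dominates $p$ on $\{h>i\}$.*

*Proof.* Let $\hat\xi=\xi/|\xi|$, with any unit vector chosen when $\xi=0$. Define the following functions of $y$:
$$\Phi=\phi_X+\phi_{X'},\qquad V=\frac{|\phi_X-\phi_{X'}|}\Phi,\qquad\Psi=\sum_\pm\big(\phi_{X\pm\hat\xi}+\phi_{X'\pm\hat\xi}\big).$$
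Since $V=|\tanh(\frac12\log\Lambda)|$, we have $V\le\delta(1+|\hat\xi\cdot(y-x)|)$ for both $x=X$ and $x=X'$. Moreover,
$$(1+|\hat\xi\cdot(y-x)|)^4\phi_x\le C\cosh(\hat\xi\cdot(y-x))\,\phi_x\le C\Psi. \tag{A.2}$$
Hence $V^l\Phi\le C\delta^l\Psi$ for $0\le l\le4$.

(a) The map $(u,v)\mapsto|u|^l/v^{l-1}$ is jointly convex for $l\ge1$. Therefore $\int U^l(p+q)\le\mathbb E\int V^l\Phi\le C\,\mathbb E\delta^l$. Take $l=2$ and $l=k$.

(b) By the same convexity, it suffices to bound the integral by $CD|\xi|^2$ when $p=\phi_X$ and $q=\phi_{X'}$. For $|\xi|\ge1$, use $\int(|\nabla\phi|^2+|\Delta\phi|^2)/\phi=3D$. For $|\xi|<1$, put $W=|Z|^2-D$. Then
$$\frac{|\nabla(p-q)|}p\le|Z||\Lambda-1|+\Lambda|\xi|,\qquad\frac{|\Delta(p-q)|}p\le|W||\Lambda-1|+2\Lambda|\log\Lambda|.$$
By Hölder's inequality, both right sides have $L^2(p)$ norm at most $C\sqrt D|\xi|$.

(c) The first bound is convexity of relative entropy. For the second, write $\int ph=\int p(h-1+e^{-h})$. The bracket is nonnegative, and it is at least $h/e$ when $h\ge1$.

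(d) We have $|p-q|\le\mathbb E[V\Phi]$ and $p+q=\mathbb E\Phi$. On $\{U>\tau\}$ it follows that
$$p+q\le\frac2\tau\,\mathbb E[V1_{V>\tau/2}\Phi]\le C\,\mathbb E\big[\min\{\delta/\tau,(\delta/\tau)^4\}\Psi\big].$$

(e) On $\{h>i\}$,
$$(1-e^{-1/2})p\le p-e^{i/2}q\le\mathbb E\big[\phi_X1\{\log\Lambda<-i/2\}\big].$$
If $|\xi|^2\le i/2$, the indicator is at most $(4|\xi\cdot(y-X)|/i)^4$. Otherwise, bound it by $1$. By (A.2), the right side is at most $C\,\mathbb E[\min\{1,|\xi|^4/i^2\}\Psi]$. ∎

**Proof of Lemma 3.1.** For $J\ge1$, integration by parts gives
$$\int_{|h|<J}p|\nabla h|^2=\int\nabla h_J\cdot\nabla p-\int\nabla e^{h_J}\cdot\nabla q=\int(e^{h_J}-1)\Delta q-\int h_J\Delta p .$$
There are no boundary terms. Indeed, $p$ and $q$ have integrable derivatives and finite Fisher information, and they are comparable on $\{|h|<J\}$.

On $\{|h|\le1\}$, the last integrand equals $(e^h-1-h)\Delta q-h\Delta(p-q)$. Bounding it directly elsewhere and letting $J\to\infty$, we obtain
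$$\mathcal R\le C\int U|\Delta(p-q)|+C\int U^2|\Delta q|+\int_{|h|>1}|h||\Delta p|+\int_{h>1}p\,\frac{|\Delta q|}q. \tag{A.3}$$

Let $W=|Y-X|^2-D$ and $W'=|Y-X'|^2-D$. Then $\Delta p/p=\mathbb E_P[W\mid Y]$ and $\Delta q/q=\mathbb E_Q[W'\mid Y]$. Put $\Gamma=\sqrt{D\kappa}+\kappa$ and $\theta=1/(12\Gamma)$. The chi-square bound $\mathbb E_Pe^{t|W|}\le2e^{2Dt^2}$, valid for $0\le t\le1/4$, gives $\|e^{\theta|W|}\|_{L^j(P)}\le C$. The same holds for $W'$ under $Q$. By Hölder's inequality and Lemma A.1(a),
$$\mathbb E_P\big[U^2e^{\theta|W|}\big]+\mathbb E_Q\big[U^2e^{\theta|W'|}\big]\le C\epsilon^2. \tag{A.4}$$
We now show that each term of (A.3) is at most $C\Gamma\epsilon^2$.

*First term.* Cauchy–Schwarz and Lemma A.1(a),(b) give $C\sqrt D\epsilon^2$.

*Second term.* It is at most $C\,\mathbb E_Q[U^2|W'|]\le C\Gamma\epsilon^2$, by (A.4).

*Third term.* It is at most $\mathbb E_P[|h||W|1_{|h|>1}]$. By (A.4), $\|W1_{|h|>1}\|_{L^2(P)}\le C\Gamma\epsilon$. On the negative side,
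$$\mathbb E_P[h^21_{h<-1}]=\int_{h<-1}h^2e^hq\le C\int U^2q\le C\epsilon^2.$$
On the positive side, write $h=|\xi|^2/2-\xi\cdot Z+\log\rho$ with $\rho=\Lambda e^h$. Since $\mathbb E_P[\rho\mid Y]=1$ and $(\log_+\rho)^2\le\rho$,
$$\mathbb E_P\big[(h-|\xi|^2/2)_+^2\,1_{h>1}\big]\le2\epsilon^2+2P(h>1)\le C\epsilon^2.$$
By independence, $\mathbb E_P[|\xi|^2|W|]\le\sqrt{2D}\epsilon^2$. Cauchy–Schwarz handles the other two contributions.

*Fourth term.* Let $b=|\Delta q|/q$. The inequality $xy\le x\log x+e^y$ gives $\theta pb\le ph+qe^{\theta b}$. Integrate over $\{h>1\}$. Lemma A.1(c) bounds the first integral by $C\epsilon^2$. Jensen's inequality and (A.4) do the same for the second. ∎

**Proof of Lemma 3.2.** Let $A$ be a set with $P(A):=\int_Ap>0$. Apply Jensen's inequality to $M_q/4-h$ under the density $p1_A/P(A)$. By Lemma B.1,
$$\int_ApM_q\le4\int_Aph+2D\,P(A)+4P(A)\log\frac1{P(A)}. \tag{A.5}$$
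Taking $A=\mathbb R^D$ gives $\mathcal R\le2\int p(M_p+M_q)\le4\epsilon^2+6D$. This is the second claim.

For the first claim, use
$$\nabla h=\frac{\nabla(p-q)}p+\Big(\frac qp-1\Big)\frac{\nabla q}q$$
on $\{|h|\le1\}$, and $|\nabla h|^2\le2M_p+2M_q$ elsewhere. With Lemma A.1(b), this yields
$$\mathcal R\le CD\epsilon^2+C\int U^2(pM_p+qM_q)+2\int_{h>1}pM_q. \tag{A.6}$$

*The first integral.* Note that $pM_p+qM_q=(p+q)M_{p+q}$. Write $U^2=\int_0^12\tau1_{U>\tau}\,d\tau$. Lemmas A.1(d) and B.2 bound the integral by
$$C\int_0^1\tau a(\tau)\Big(D+D^{1/4}\sqrt{\log(1+2/a(\tau))}\Big)d\tau. \tag{A.7}$$
For $l\in\{2,k\}$, direct integration gives $\int_0^1\tau^{l-1}a(\tau)\,d\tau\le C\,\mathbb E\delta^l\le C\epsilon^l$.

For $\tau\le\epsilon$, use $a\log(1+2/a)\le2$. For $\tau>\epsilon$, use $a\log(1+2/a)\le a\log(1+2/b)+b$ with $b=(\epsilon/\tau)^3$, and note that $\log(1+2/b)\le C\kappa(\tau/\epsilon)^{1/\kappa}$. Together these give
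$$\int_0^1\tau a(\tau)\log(1+2/a(\tau))\,d\tau\le C\kappa\epsilon^2.$$
By Cauchy–Schwarz, (A.7) is at most $C(D+D^{1/4}\sqrt\kappa)\epsilon^2$.

*The second integral.* The masses $b_i$ are nonincreasing, and (A.1) gives
$$\sum_{i\ge1}b_i\le C\,\mathbb E[|\xi|^2\delta^2]\le C\min\{\epsilon^2,\epsilon^k\}.$$
On $\{i<h\le i+1\}$ we have $e^iq<p\le e^{i+1}q$. Lemma A.1(e), and Lemma B.2 applied to $f=e^iq$, give
$$\int_{i<h\le i+1}pM_q\le Cb_i\Big(D+D^{1/4}\sqrt{i+\log(1+1/b_i)}\Big).$$
Since $\log(1+x)\le jx^{1/j}$, Hölder's inequality gives
$$\sum_{i\le\kappa}b_i\log(1+1/b_i)\le j\,\kappa^{1/j}\Big(\sum_ib_i\Big)^{2/k}\le C\kappa\epsilon^2.$$
By Cauchy–Schwarz, the layers with $i\le\kappa$ contribute at most $C(D+D^{1/4}\sqrt\kappa)\epsilon^2$.

The remaining set is $A=\{h>\lfloor\kappa\rfloor+1\}$. It satisfies
$$P(A)\le b_{\lfloor\kappa\rfloor+1}\le C\min\{\epsilon^2,\epsilon^k\}/\kappa.$$
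Hence $P(A)\log(1/P(A))\le jP(A)^{2/k}\le C\epsilon^2$. By (A.5) and Lemma A.1(c), this set contributes at most $CD\epsilon^2$. ∎

### A.2 Proof of the lower bound

**Proof of Lemma 3.3.** Two point masses at distance $\epsilon$ give $\mathcal R=\epsilon^2$. When $\epsilon\le1$, they also give at least $c\epsilon^2$ for the integral in (i). In Steps 1–4 we assume $D\ge2$ and put $n=D-1$. Points of $\mathbb R^D$ are written $(y,z)\in\mathbb R^n\times\mathbb R$. By Stirling's formula,
$$\text{the }\chi_n^2\text{ density is at least }c/\sqrt n\text{ on }[n,n+\sqrt n]. \tag{A.8}$$

*Step 1: a reduction for $\epsilon\le1$.* Let $\alpha,\beta$ be probability measures on $\mathbb R^n$, and let $0<\eta<1$. Put $f_\alpha=\alpha*\phi$, $f_\beta=\beta*\phi$ and
$$e^\psi=\frac{(1-\eta)f_\beta}{\eta f_\alpha},\qquad w=\frac1{1+e^\psi},\qquad\mathcal E=\int f_\alpha\,w(1-w)^2|\nabla\psi|^2.$$
For $0<a\le1$, set
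$$\mu=(\eta\alpha+(1-\eta)\beta)\otimes\delta_0,\qquad\nu=\eta\,\alpha\otimes\delta_a+(1-\eta)\,\beta\otimes\delta_0.$$
Then $W_r\le a\eta^{1/r}$ and $q/p=1+w(y)(e^{az-a^2/2}-1)$. For $z\in[1,2]$ we have $p\le q\le e^2p$ and $|\nabla_yh|\ge ca|\nabla w|$. Since $\nabla w=-w(1-w)\nabla\psi$,
$$\int\min\{p,q\}|\nabla h|^2\ge c\,a^2\eta\,\mathcal E.$$

Suppose that $\eta\ge c_0e^{-\kappa}$ for a universal $c_0\le1$. Then $\eta\ge c_0\epsilon/4$. So the choice $a=(c_0/4)\,\epsilon\,\eta^{-1/r}$ satisfies $a\le1$ and $W_r\le\epsilon$. Because $\kappa(1-2/r)\le1$, it also satisfies $a^2\eta\ge c\epsilon^2$.

It remains to find two examples with $\eta\ge c_0e^{-\kappa}$: one with $\mathcal E\ge c\sqrt{n\min\{\kappa,n\}}$, and one with $\mathcal E\ge cn^{1/4}\sqrt\kappa$.

*Step 2: a codebook.* Let $u=\sqrt{\min\{\kappa,n\}/n}\in[n^{-1/2},1]$ and $R^2=n(1+u)$. We use Lemma B.3, with $1/\lambda$ equal to the volume of the ball of radius $R$. The numbers $v_i=(|\zeta_i|/R)^n$ then form a unit-rate Poisson process on $(0,\infty)$. We have $S=c_*T$, where
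$$T=\sum_ig(v_i),\qquad g(v)=e^{-\frac{R^2}2(v^{2/n}-1)},\qquad c_*=\frac{(R^2/2)^{n/2}e^{-R^2/2}}{(n/2)!}\ge\frac c{\sqrt n}e^{-nu^2/4}.$$
Choose $\eta/(1-\eta)=c_*/u$. Then $\eta\ge c_0e^{-\kappa}$, and $w$ corresponds to $1/(1+uT)$ in the Poisson limit.

The inequality $e^x-1\ge x$ gives $g(v)\le v^{-1-u}$ for all $v>0$. Therefore $\mathbb E\sum_{v_i>1}g(v_i)\le1/u$. For $v\in[u/2,u]$, use $e^x-1\le x+x^2/2$ for $x\le0$, together with $\log^2v\le\log^2(2\sqrt n)\le n$. This gives
$$e^{-2}/u\le g(v)\le C/u,\qquad R^2v^{2/n}\ge n/4.$$

Consider the event that $(0,1]$ contains exactly one $v_i$, that this point lies in $[u/2,u]$, and that $\sum_{v_i>1}g(v_i)\le2/u$. It has probability at least $u/(4e)$. On this event $uT\asymp1$, and the distinguished point has $\omega_i\ge c$ and $|\zeta_i|^2\ge n/4$. Lemma B.3 supplies $\alpha,\beta$ with
$$\mathcal E\ge cnu=c\sqrt{n\min\{\kappa,n\}}.$$

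*Step 3: a smoothed Nazarov polytope.* If $\kappa<36\sqrt n$, then $n^{1/4}\sqrt\kappa\le6\sqrt n$ and Step 2 suffices. Otherwise put $b=n^{1/4}$ and $\ell=\sqrt\kappa/3\ge2b$. Let $N=\lceil c_1be^{b^2/2}\rceil$, for a small universal $c_1\le1$.

Draw independent standard Gaussian vectors $g_1,\dots,g_N$ in $\mathbb R^n$, and put $x_i=\ell g_i/\sqrt n$. Define $\alpha,\beta,\eta$ by
$$\alpha=\delta_0,\qquad\frac{1-\eta}\eta\,\beta=\sum_ie^{|x_i|^2/2-\ell b}\delta_{x_i}.$$
Then $e^{\psi(y)}=\sum_ie^{\ell(t_i-b)}$, where $t_i=g_i\cdot y/\sqrt n$. On the event $\Omega=\{\max_i|g_i|^2\le16n\}$ we have $(1-\eta)/\eta\le Ne^{8\ell^2}\le2e^\kappa$, so $\eta\ge e^{-\kappa}/3$.

Fix $y$ with $n\le|y|^2\le n+\sqrt n$. The $t_i$ are independent centered Gaussians with variance $v\in[1,1+b^{-2}]$. Their density $\varphi$ is comparable to $e^{-b^2/2}$ on $[b,b+1/\ell]$. By log-concavity,
$$\mathbb E\min\{1,e^{\ell(t_i-b)}\}\le\varphi(b)\Big(\frac1{\ell-b}+\frac vb\Big)\le\frac Cb\,e^{-b^2/2}.$$
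Let $A_i$ be the event that both of the following hold:

- $t_i\in[b,b+1/\ell]$ and $n/4\le|g_i|^2\le16n$;
- $\sum_{l\ne i}e^{\ell(t_l-b)}\le1/16$ and $\max_{l\ne i}|g_l|^2\le16n$.

The first condition has probability at least $ce^{-b^2/2}/\ell$, because $|g_i|^2$ is $t_i^2/v$ plus an independent $\chi^2_{n-1}$ variable. The second condition is independent of the first. For small $c_1$ it has probability at least $1/2$, by Markov's inequality and the bounds $\mathbb P(|g_l|^2>16n)\le e^{-3n}$ and $N-1\le e^n$.

The $A_i$ are disjoint subsets of $\Omega$, with total probability at least $cb/\ell$. On each of them,
$$1\le e^\psi\le3,\qquad e^\psi|\nabla\psi|\ge\ell/2-4\ell/16=\ell/4.$$
Integrating over $y$ with (A.8) gives $\mathbb E[1_\Omega\mathcal E]\ge cb\ell$. Some realization in $\Omega$ therefore has $\mathcal E\ge cn^{1/4}\sqrt\kappa$. This proves (i) for $D\ge2$.

*Step 4: the case $\epsilon>1$.* Put $a=\min\{\epsilon,n^{1/4}\}\ge1$ and
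$$\mu=\tfrac12(\alpha+\beta)\otimes\delta_0,\qquad\nu=\tfrac12\alpha\otimes\delta_0+\tfrac12\beta\otimes\delta_a.$$
With $\rho=f_\beta/f_\alpha$ and $\Lambda=e^{az-a^2/2}$,
$$\nabla_yh=\Big(\frac\rho{1+\rho}-\frac{\Lambda\rho}{1+\Lambda\rho}\Big)\nabla\log\rho.$$
The bracket is at least $1/3$ when $z\le-3$ and $\rho\in I:=[1,3e^{a^2/2}]$. Integrating out $z$ gives $\mathcal R\ge\int f_\alpha F(\rho)|\nabla\log\rho|^2$ for a continuous function $F$ with $F(\rho)\ge c\rho1_I(\rho)$.

Apply Lemma B.3 with $\lambda=(2\pi)^{-n/2}e^{-(n+\sqrt n)/2}$. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^n$, and put $S_0=\phi(Z)/\lambda$. The Mecke formula for Poisson processes gives
$$\mathbb E\Big[S1_I(S)\sum_i\omega_i^2|\zeta_i|^2\Big]=\mathbb E\Big[1_I(S_0+S)\frac{S_0}{S_0+S}|Z|^2\Big].$$
The last integrand is at least $n/3$ when $S\le2$ and $|Z|^2\in[n+\sqrt n-a^2,\,n+\sqrt n]$. By $\mathbb ES=1$ and (A.8), this event has probability at least $ca^2/\sqrt n$. Hence we can achieve $\mathcal R\ge c\min\{\sqrt n\epsilon^2,n\}$. Together with the point masses, this proves (ii).

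*Step 5: the case $D=1$.* Point masses suffice unless $\epsilon\le1$ and $\ell=\sqrt\kappa$ exceeds a large constant. In that case take
$$\mu=\eta\delta_0+(1-\eta)\delta_\ell,\qquad\nu=\eta\delta_a+(1-\eta)\delta_\ell,\qquad\frac{1-\eta}\eta=e^{\ell^2/2-2\ell}.$$
Here $\eta\ge e^{-\kappa}/2$, and we choose $a$ as in Step 1. Then $q/p=1+w(y)(e^{ay-a^2/2}-1)$ with $w(y)=(1+e^{\ell(y-2)})^{-1}$. On $[2,2+1/\ell]$ we have $c\eta\le p\le q\le e^3p$ and $|(q/p)'|\ge a(\ell/6-e^3)$. The integral in (i) is therefore at least $c\eta a^2\ell\ge c\sqrt\kappa\epsilon^2$. ∎

### A.3 Proof of intrinsic stability

**Proof of Theorem 3.2.** Use $P,Q,\Lambda$ from A.1, now with $|\xi|\le\epsilon\le1$. Write $d=d_1(\mu)$.

We use the standard device of splitting one Gaussian observation into two. Under both laws, adjoin an independent standard Gaussian $Z_0$ and put $Y_\pm=Y\pm Z_0$. Under $P$, the vectors $Y_+-X$ and $Y_--X$ are $\mathcal N(0,2I)$, independent of each other and of $(X,X')$. Under $Q$ the same holds with $X'$ in place of $X$. Define
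$$\hat X=m^\mu_{\sqrt2}(Y_+),\qquad S=(Y_--X)\cdot(X-\hat X),\qquad S'=(Y_--X')\cdot(X'-\hat X).$$
Then $\mathbb E_P|X-\hat X|^2=2d$, and $X-\hat X$ has moments of all orders under both laws.

Let $F$ be bounded and locally Lipschitz, with $\nabla F\in L^2(p+q)$. Since $Y=(Y_++Y_-)/2$, Gaussian integration by parts in $Y_-$ gives
$$\mathbb E_P[F(Y)S]=\mathbb E_P\big[\nabla F(Y)\cdot(m^\mu(Y)-\hat X)\big],\qquad\mathbb E_Q[F(Y)S']=\mathbb E_Q\big[\nabla F(Y)\cdot(m^\nu(Y)-\hat X)\big].$$
Apply the first identity to $A=h_J+1-e^{-h_J}$ and the second to $B=h_J-1+e^{h_J}$. We have
$$p\nabla A=q\nabla B=1_{|h|<J}(p+q)\nabla h.$$
On subtracting, the terms containing $\hat X$ cancel. Since $m^\mu-m^\nu=\nabla h$,
$$\int_{|h|<J}(p+q)|\nabla h|^2=\mathbb E_P[(A-\Lambda B)S]-\mathbb E_P[\Lambda B(S'-S)]. \tag{A.9}$$

All norms below are under $P$. As $|\xi|\le\epsilon\le1$, we have $\|\Lambda-1\|_{16}\le C\epsilon$ and $\|\Lambda^{-1}\|_{16}\le C$. By Jensen's inequality, $\|e^{-h}-1\|_{16}\le C\epsilon$ and $\|e^h\|_{16}\le C$. Thus $H=|e^h-1|+|e^{-h}-1|$ satisfies $\|H\|_8\le C\epsilon$.

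Now $|B|\le2H$ and $|A-B|=|(e^{h_J}-1)(e^{-h_J}-1)|\le H^2$. Consequently,
$$\|A-\Lambda B\|_2\le C\epsilon^2,\qquad\|\Lambda B\|_2\le C\epsilon.$$
Finally, $\|S\|_2=2\sqrt d$, and
$$S'-S=(Y_--X)\cdot\xi-\xi\cdot(X-\hat X)-|\xi|^2$$
has $L^2$ norm at most $C(1+\sqrt d)\epsilon$. Apply Cauchy–Schwarz in (A.9) and let $J\to\infty$. ∎

### A.4 Proof for data near a manifold

**Proof of Corollary 4.1.** Constants $K_i$ depend only on $\bar\mu$. Let $T_x$ be the orthogonal projector onto the tangent space at $x$. Compactness and $C^2$ regularity give, for $x,x'\in\mathcal M$,
$$\|T_x-T_{x'}\|\le K_1|x-x'|,\qquad|(I-T_x)(x-x')|\le K_1|x-x'|^2.$$
Write $\Pi=\Pi(y)$. Since $T_\Pi(y-\Pi)=0$,
$$x-\Pi-T_x(x-y)=(T_x-T_\Pi)(y-\Pi)+(I-T_x)(x-\Pi).$$
We have $|y-\Pi|\le|y-x|$ and $|x-\Pi|\le2|y-x|$. So the right side has norm at most $6K_1|y-x|^2$. Using $\Pi$ as a denoiser, we deduce that $\sqrt{d_s(\bar\mu)}\le\sqrt d+K_2s$.

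Let $X\sim\bar\mu$, let $Y=X+sZ$ have density $\bar p_s$, and put $M(y)=\mathbb E[|Z|^2\mid Y=y]$. Let $f$ be the density of $\bar\mu$ and $\mathbf H$ the mean curvature vector. The divergence theorem on $\mathcal M$ gives
$$\mathbb E[T_X(X-y)\mid Y=y]=s^2\,\mathbb E[(\nabla_{\mathcal M}\log f+\mathbf H)(X)\mid Y=y].$$
It follows that
$$|m_s^{\bar\mu}-\Pi|\le\min\big\{K_3s^2(1+M),\ 2s\sqrt M\big\}. \tag{A.10}$$

Put $F=|m^{\bar\mu}_s-\Pi|^2/(32s^2)$, so that $F\le M/8$. The Donsker–Varadhan inequality, Lemma A.1(c), (A.10) and Lemma B.1 give
$$\int Fp_s\le\mathrm{KL}(p_s\|\bar p_s)+\log\int e^F\bar p_s\le\frac{\epsilon^2}{2s^2}+\int Fe^{M/8}\bar p_s\le\frac{\epsilon^2}{2s^2}+K_4s^2.$$
Hence $\|m_s^{\bar\mu}-\Pi\|_{L^2(p_s)}\le4\epsilon+Ks^2$. Add the bound on $\|m^\mu_s-m_s^{\bar\mu}\|_{L^2(p_s)}$ from Theorem 3.1 or Theorem 3.2, and divide by $s^2$. This proves both upper bounds.

For the spheres, apply the same estimate with no perturbation to the larger sphere. Its constant is uniform over radii in $[1,2]$. The two projections differ by exactly $\epsilon$ away from the center, so the triangle inequality gives the lower bound, after enlarging $K$. ∎

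## B Useful lemmas

**Lemma B.1.** *For a mixture $f=\beta*\phi$ of positive finite mass, define*
$$M_f(y)=\frac1{f(y)}\int|y-x|^2\phi(y-x)\,\beta(dx).$$
*Then $M_f$ grows at most quadratically, and*
$$|\nabla\log f|^2\le M_f,\qquad\Delta f=(M_f-D)f,\qquad-D\le\Delta\log f\le M_f-D,$$
$$\int fM_f=D|\beta|,\qquad\int fe^{M_f/4}\le2^{D/2}|\beta|.$$

*Proof.* The first line follows by differentiating under the integral and applying Jensen's inequality. The next identity is Fubini's theorem. Jensen's inequality also gives
$$fe^{M_f/4}\le(2\pi)^{-D/2}\int e^{-|y-x|^2/4}\beta(dx).$$
Integrating proves the last bound. The growth bound follows because the right side is bounded, while $f$ is at least a positive multiple of $e^{-|y|^2}$. ∎

**Lemma B.2** (Perimeter estimate). *Let $f=\beta*\phi$ and $g=\alpha*\phi$ be mixtures of positive finite mass. Then*
$$\int_{f\le g}fM_f\le C|\alpha|\Big(D+D^{1/4}\sqrt{\log(1+|\beta|/|\alpha|)}\Big).$$

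*Proof.* Normalize $|\alpha|=1$. Put $F=f+g$, $\psi=\log(F/g)$ and $\ell=\log(1+|\beta|)$. By Jensen's inequality and Lemma B.1,
$$\int gM_F\le4\log\int Fe^{M_F/4}\le2D+4\ell.$$
Hence $I:=\int g|\nabla\psi|^2\le C(D+\ell)$. Lemma B.1 also gives $-\Delta\psi\le M_g$.

We first bound the contribution of one layer,
$$L=\int_{1<\psi<2}g|\nabla\psi|^2.$$
For $N\ge1$, let $\chi$ be the continuous function that vanishes outside $(1,2+N)$, equals $1$ at $2$, and is linear on $[1,2]$ and on $[2,2+N]$. Its primitive $\Theta(t)=\int_0^t\chi$ lies in $[0,N]$. Fix $x$ and evaluate $\psi$ at $x+Z$. Two Gaussian integrations by parts give
$$\mathbb E\big[\chi'(\psi)|\nabla\psi|^2\big]=\mathbb E\big[\chi(\psi)(Z\cdot\nabla\psi-\Delta\psi)\big]=\mathbb E\big[(|Z|^2-D)\Theta(\psi)\big]-\mathbb E[\chi(\psi)\Delta\psi].$$
Both are justified by the growth bound in Lemma B.1. Integrating over $x\sim\alpha$, we obtain
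$$L-I/N\le N\sqrt{2D}+D.$$
The choice $N=1+D^{-1/4}\sqrt I$ gives $L\le C(D+D^{1/4}\sqrt\ell)$.

Now let $\chi_0(t)=\min\{1,(2-t)_+\}$. We have $fM_f\le FM_F=\Delta F+DF$, and $\psi\le1$ on $\{f\le g\}$. Therefore
$$\int_{f\le g}fM_f\le\int\chi_0(\psi)(\Delta F+DF)=\int_{1<\psi<2}\nabla\psi\cdot\nabla F+D\int\chi_0(\psi)F.$$
On $\{\psi<2\}$ we have $F\le e^2g$, and everywhere $\nabla F=F(\nabla\psi+\nabla\log g)$. The right side is thus at most $e^2(L+\sqrt{LD}+D)$, which proves the lemma. ∎

**Lemma B.3** (Poisson codebooks). *Let $(\zeta_i)$ be a Poisson process of intensity $\lambda>0$ in $\mathbb R^n$. Put $S=\lambda^{-1}\sum_i\phi(\zeta_i)$ and $\omega_i=\phi(\zeta_i)/(\lambda S)$. Let $F:(0,\infty)\to[0,\infty)$ be continuous, and let $t<\mathbb E[F(S)\sum_i\omega_i^2|\zeta_i|^2]$. Then there are probability measures $\alpha,\beta$ on $\mathbb R^n$ such that $f_\alpha=\alpha*\phi$ and $f_\beta=\beta*\phi$ satisfy*
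$$\int f_\alpha\,F(f_\beta/f_\alpha)\,|\nabla\log(f_\beta/f_\alpha)|^2>t.$$

*Proof.* Let $\alpha$ be uniform on a cube of volume $N/\lambda$. Let $\beta$ be the empirical measure of $N$ independent samples $x_i$ from $\alpha$, and let $Y\sim f_\alpha$ be independent of them.

As $N\to\infty$, the distance from $Y$ to the complement of the cube tends to infinity in probability. Hence $(N/\lambda)(f_\alpha,\nabla f_\alpha)(Y)\to(1,0)$ in probability. On each fixed ball, the points $x_i-Y$ converge in law to the Poisson process. The points outside a large ball make a uniformly small contribution in mean to $(N/\lambda)(f_\beta,\nabla f_\beta)(Y)$, since their intensity is at most $\lambda$. Therefore
$$\big(f_\beta/f_\alpha,\ \nabla\log(f_\beta/f_\alpha)\big)(Y)\ \longrightarrow\ \Big(S,\ \sum_i\omega_i\zeta_i\Big)\quad\text{in law}.$$

Given the radii $|\zeta_i|$, the directions are independent and centered. So the conditional mean of $|\sum_i\omega_i\zeta_i|^2$ is $\sum_i\omega_i^2|\zeta_i|^2$. By Fatou's lemma, the expected value of the integral exceeds $t$ for large $N$. Some realization of $\beta$ then has the required property. ∎
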